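# One Bit per Bidder with Unknown Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A seller has one item and meets $n$ bidders one at a time. Their values are drawn independently from an unknown distribution on $[1,h]$, and each bidder may be asked a single yes/no question. Babaioff, Blumrosen, Dughmi and Singer showed that if the question is a posted price, the seller loses a factor nearly logarithmic in $h$. We determine how far other questions can reduce this loss. For social welfare and $n\ge\log\log h$, the best approximation ratio of a mechanism that is truthful for every outcome of its public coins is $\Theta(\log\log h)$. If bidders answer honestly regardless of incentives, the best ratio is $(\log\log h)^{1/2+o(1)}$. Truthfulness therefore squares the ratio, up to lower-order factors. We give the corresponding bounds for $b$ bits per bidder. For revenue and regular distributions, $\Theta(\log\log h)$ bidders are necessary and sufficient for a truthful one-bit mechanism to earn a constant fraction of the known-distribution revenue.

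**Keywords:** mechanism design, bounded communication, posted price, secretary problem.

## 1 Introduction

A seller's information can be limited in two ways: she may not know the distribution of values, and the bidders may tell her very little. In the online allocation of one item, neither limitation does much harm by itself. A seller who knows the distribution obtains half of the optimal welfare with a single posted price [12]. A seller who does not know it, but hears exact values, obtains a $1/e$ fraction with the secretary rule [5].

Babaioff, Blumrosen, Dughmi and Singer [2] imposed both limitations at once. In their model $n$ bidders arrive in sequence, with i.i.d. values from an unknown distribution on $[1,h]$, and each accepts or rejects a posted price. They showed that revenue, and hence welfare, can be kept within a factor $O(\log h)$ of the optimal welfare. They also showed that a revenue loss of $\Omega(\log h/\log\log h)$ is unavoidable. For monotone hazard rate distributions they obtained a constant factor when $n^{\epsilon}\ge\log h$, for a fixed $\epsilon<1$.

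One argument for posted prices in [2] is that bidders disclose as little as possible. A posted price, however, imposes three separate restrictions. The answer is one bit, the bidder has no reason to lie, and a "yes" obliges the seller to sell. We ask how much of the loss is due to each.

We let the seller ask each bidder any question with a $b$-bit answer, and then decide on the spot whether he gets the item. For unrestricted distributions we measure welfare, which is meaningful both with and without incentives. Posted prices still lose $\Omega(\log h/\log\log h)$ in welfare when $n\ge\log h$ (Proposition 4).

Let $D=\lceil\log(1+\log h)\rceil=\Theta(\log\log h)$. This is the number of bits needed to state a value within a factor of two. Our first result covers mechanisms that are truthful for every outcome of their public coins. They may offer lotteries, and may put arbitrary questions to bidders who have no chance of winning.

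**Theorem:** *For unrestricted distributions on $[1,h]$, the best welfare approximation of a truthful $b$-bit mechanism is $\Theta(\min\{n,\,1+D/b\})$.*

Dropping the obligation to sell thus improves the ratio exponentially. The mechanism is a binary search for a good price, and one might expect $D$ to be simply the cost of describing that price. Our main result shows that a seller with obedient bidders can do much better, and identifies how much.

**Theorem:** *For unrestricted distributions on $[1,h]$, every $b$-bit protocol, truthful or not, has welfare approximation $\Omega(\min\{n,\,1+\sqrt{D/b}\})$. A randomized protocol that ignores incentives matches this bound within a factor $O(\log^{14}D)$.*

For one bit and $n\ge\log h$, the picture is as follows.

| Permitted interaction | Best welfare ratio |
|---|---|
| Posted price | between $\Omega(\log h/\log\log h)$ and $O(\log h)$ |
| Any truthful mechanism | $\Theta(\log\log h)$ |
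| Any protocol | $(\log\log h)^{1/2+o(1)}$ |

In particular, a constant approximation for all $n$ requires $\Omega(\log\log h)$ bits per bidder, with or without incentives. We have not optimized the factor $\log^{14}D$, and we do not know whether it can be removed.

The binary search also shows how far the positive revenue result of [2] extends when offers need not be binding. Monotone hazard rate can be relaxed to regularity, and the market can be exponentially smaller.

**Theorem:** *If $n\ge400\lceil D/b\rceil$, a deterministic truthful $b$-bit mechanism earns a constant fraction of the known-distribution revenue for every regular distribution on $[1,h]$. A constant fraction requires $bn\ge\log\log h-O(1)$, even for point distributions.*

**Related Work:** The closest work is [2]. Blumrosen, Nisan and Segal [4] studied auctions with few bits per bidder and *known* distributions. Their optimal simultaneous auctions use thresholds and have dominant strategies at no extra cost. Hoefer and Schewior [8] test each of $n$ samples from a known distribution once and select at the end. They show that arbitrary binary tests are asymptotically no better than thresholds. Our separation shows that the online problem with an unknown distribution behaves differently. Gershkov and Moldovanu [7] found that learning can obstruct efficient implementation when bidders report exact values.

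Babaioff, Dughmi, Kleinberg and Slivkins [3] study posted prices with several items. Tang, Wang and Zhang [13] count the price queries needed to learn a nearly optimal monopoly price.

We borrow several tools. A rare, very large value is used for unknown distributions by Correa, Dütting, Fischer and Schewior [5]. The instance in Section 4 is modeled on the connection between the greater-than and indexing problems [10]. Binary search with backtracking is due to Feige, Raghavan, Peleg and Upfal [6]; see also Karp and Kleinberg [9]. Comparing numbers through fingerprints of their prefixes appears in Nisan [11]. Simulating one sample with many short messages is studied by Acharya, Canonne and Tyagi [1].

Section 2 defines the model. Sections 3 and 4 prove the welfare lower bounds. Section 5 gives the truthful mechanisms and the revenue results, and Section 6 gives the square-root protocol.

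## 2 Preliminaries

Logarithms are in base 2, and $h\ge4$. The values $v_1,\dots,v_n$ are i.i.d. from a distribution $F$ on $[1,h]$. The seller knows $n$ and $h$ but not $F$.

A *$b$-bit protocol* starts by drawing a public random seed. When bidder $t$ arrives, it announces a question $q_t:[1,h]\to\{0,1\}^b$ and winning probabilities $\pi_t:\{0,1\}^b\to[0,1]$. Both are determined by the seed and the earlier answers. The bidder answers $m_t=q_t(v_t)$ and receives the item with probability $\pi_t(m_t)$, in which case the process ends.

A *mechanism* also announces an expected payment $p_t(m)$ for each answer. It is *truthful* if, for every seed, history and value $v$, the answer $q_t(v)$ maximizes $v\pi_t(m)-p_t(m)$ and this maximum is nonnegative. We do not consider truthfulness that holds only on average over the seed.

We use the following notation.

- $W(F)=E[\max_t v_t]$ is the optimal welfare. A protocol is a *$\beta$-approximation* if, for every $F$, the expected value of its winner is at least $W(F)/\beta$. An unallocated item counts as zero.
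- $R^{on}(F)$ is the optimal expected revenue of sequential posted prices when $F$ is known, as in [2].
- The *score* of a value $v$ is $\lfloor\log v\rfloor$. We also view it as a $D$-bit string, most significant bit first.
- For a string $x$, the prefixes of lengths $j$ and $j-1$ are $x_{\le j}$ and $x_{<j}$. The set of scores with prefix $u$ is $[u]$.

Giving the item to the first bidder for free is a truthful $n$-approximation.

For the lower bounds, imagine that the questioning continues after the item is gone, and put
$$a_t(v)=\pi_t(q_t(v))\prod_{s<t}(1-\pi_s(m_s)).$$
This is the probability that bidder $t$ wins if his value is $v$. The function $a_t$ is determined by the seed and $m_1,\dots,m_{t-1}$, and
$$\sum_t a_t(v_t)\le1. \tag{1}$$
In a truthful mechanism every $a_t$ is nondecreasing, as one sees by adding the incentive constraints of two values.

## 3 A lower bound for truthful mechanisms

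**Theorem 1.** *Every truthful $b$-bit mechanism has welfare approximation $\Omega(\min\{n,1+D/b\})$.*

We first give two tools that apply to all protocols.

### 3.1 Two simple tools

Our instances have a parameter $K$ with $2\le K\le n$. We say that the value $K^{2i}$ has *rank* $i$, and we write $a_t(i)$ for $a_t(K^{2i})$.

**Lemma 2.** *Let $(G,y)$ be a random pair, where $y$ is a rank with $K^{2y}\le h$ and $G$ is a distribution on ranks below $y$. Run a protocol on $n$ samples from $G$, and let $\alpha=\frac1n\sum_tE[a_t(y)]$. Then for some $F$ the protocol's welfare is at most $(2\alpha+4/K)W(F)$.*

*Proof.* Fix a pair for which the conditional value of $\frac1n\sum_tE[a_t(y)]$ is at most $\alpha$. Let $F$ give rank $y$ with probability $1/(nK)$, and otherwise sample from $G$. Measure values in units of $K^{2y}$. Then $W(F)\ge1-e^{-1/K}\ge1/(2K)$.

Winners of rank below $y$ contribute at most $1/K^2$. Two or more bidders have rank $y$ with probability at most $1/K^2$. The probability that bidder $t$ alone has rank $y$ and wins is at most $E[a_t(y)]/(nK)$. The welfare is therefore at most $2/K^2+\alpha/K$. □

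In each $G$ below, a bidder is *active* with probability $K/n$, and inactive bidders have rank 0. The set of active bidders is independent of the instance's hidden parameters.

**Observation 3.** *Fix the seed and the set of active bidders, and let $k$ be its size. Then $a_t$ belongs to a fixed family of at most $2^{bk}$ functions.*

Indeed, the answer of an inactive bidder is determined by the seed and the earlier answers.

Put $d=\lfloor D/2\rfloor$. If $h$ is large and $K\le D$, all ranks up to $2^d$ are admissible, since $2^{d+1}\log D\le\log h$. In the lower bounds we assume that $h$ is large and that our choice of $K$ is at least 2. Otherwise the claimed bound is a constant, and every ratio is at least 1.

### 3.2 Proof of Theorem 1

The seller must separate a crowd at rank $x$ from a rare bidder at rank $x+1$. A monotone rule can do this for few values of $x$, and the crowd sends too few bits to choose among many rules.

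Let $K=\min\{n,d/(12b)\}$ and $L=2^d$. Draw $x$ uniformly from $\{0,\dots,L-1\}$. Every active bidder has rank $x$, and $y=x+1$. By (1),
$$\frac1n\sum_tE[a_t(x)]\le\frac1K. \tag{2}$$
Condition as in Observation 3. Each function in the family has nonnegative increments whose sum is at most 1. Hence the conditional expectation of $a_t(x+1)-a_t(x)$ is at most $\min\{1,2^{bk}/L\}$.

The number $k$ is binomial with mean $K$, so $\Pr[k\ge6K]\le2^{-6K}$ by the Chernoff bound. Thus
$$\alpha\le\frac1K+2^{-6K}+2^{6bK-d}\le\frac1K+2^{-6K}+2^{-d/2}\le\frac3K .$$
By Lemma 2 the approximation ratio is at least $K/10$. □

For comparison, the same argument gives a welfare version of the lower bound of [2]. The proof is in Appendix A.1.

**Proposition 4.** *Every randomized posted-price mechanism has welfare approximation $\Omega(\min\{n,\log h/\log\log h\})$.*

## 4 A lower bound without incentives

The preceding instance is easy without monotonicity. The seller can learn a short hash of the crowd's rank and accept a bidder of nonzero rank whose hash differs. We now give an instance that resists all questions.

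**Theorem 5.** *Every $b$-bit protocol has welfare approximation $\Omega(\min\{n,1+\sqrt{D/b}\})$.*

View the binary strings of length less than $d$ as the nodes of a binary tree. Give them the ranks $1,\dots,2^d-1$ in search-tree order: a node $u$ ranks above all extensions of $u0$ and below all extensions of $u1$.

Draw $z\in\{0,1\}^d$ uniformly, and let $u_j$ be the rank of $z_{<j}$. Then
$$z_i=1\text{ and }z_j=0\quad\Longrightarrow\quad u_i<u_j. \tag{3}$$
For $i<j$ this holds because $z_{<j}$ extends $z_{<i}1$. For $i>j$ it holds because $z_{<i}$ extends $z_{<j}0$.

For a function $a$ from ranks to $[0,1]$, define
$$\mathrm{Hi}(a)=\sum_{j=1}^d(1-z_j)\,a(u_j),\qquad \mathrm{Lo}(a)=\sum_{j=1}^dz_j\,a(u_j).$$
Favoring the high nodes over the low ones requires information about $z$.

**Lemma 6.** *For every fixed finite family $\mathcal A$ of such functions,*
$$E\Big[\max_{a\in\mathcal A}\big(\tfrac12\mathrm{Hi}(a)-\mathrm{Lo}(a)\big)\Big]\le\log|\mathcal A|.$$

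*Proof.* For $s\in[0,1]$ we have $\frac12(2^{s/2}+2^{-s})\le1$, by convexity and the values at the endpoints. The number $a(u_j)$ is determined by $z_{<j}$. Revealing the bits of $z$ in order therefore gives $E[2^{\mathrm{Hi}(a)/2-\mathrm{Lo}(a)}]\le1$. Sum over $a\in\mathcal A$ and apply Jensen's inequality. □

*Proof of Theorem 5.* Let $K=\min\{n,\sqrt{d/b}\}$. Under $G_z$, an active bidder draws $j$ uniformly from $\{1,\dots,d\}$. His rank is $u_j$ if $z_j=1$, and 0 otherwise.

Draw an independent uniform index $J$, and use the pair $(G_z,u_J)$ conditioned on $z_J=0$. By (3), Lemma 2 applies. The conditioning event has probability $1/2$. With expectations taken over uniform $z$, we therefore have
$$\alpha=\frac{2}{nd}\sum_tE[\mathrm{Hi}(a_t)],\qquad \frac{K}{nd}\sum_tE[\mathrm{Lo}(a_t)]\le1,$$
where the inequality follows from (1). Observation 3 and Lemma 6, averaged over the seed and the active set, give
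$$E[\mathrm{Hi}(a_t)]\le2E[\mathrm{Lo}(a_t)]+2bK.$$
Hence $\alpha\le4/K+4bK/d\le8/K$. By Lemma 2 the ratio is at least $K/20$. □

## 5 Upper bounds for truthful mechanisms

### 5.1 The environment

For a distribution $G$ on scores, the *weight* of a set $A$ is $\lambda(A)=nG(A)$, the expected number of bidders in it. Given a score $y$, the *quality* of $A$ is
$$\frac{\mathbf 1[y\in A]}{1+\lambda(A\setminus\{y\})}.$$
An *exploration* questions only the first $\lfloor n/2\rfloor$ bidders, allocates nothing, and outputs a set $A$ of scores.

**Lemma 7.** *Suppose an exploration outputs a set of expected quality at least $\gamma$, for every $y$ and every $G$ supported on scores at most $y$. Give the item to the first of the last $\lceil n/2\rceil$ bidders whose score is in that set. This is an $8/\gamma$-approximation.*

*Proof.* Break ties among scores by independent uniform labels, and condition on the score $y$ and the label of the highest bidder. His position is uniform. The other scores are i.i.d. from some $G$ supported on scores at most $y$, independently of that position.

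If he is in the second part, the exploration runs on samples from $G$. Suppose it outputs $A\ni y$, and let $w=\lambda(A\setminus\{y\})$. Consider any of the first $\lceil n/(2+2w)\rceil$ positions of the second part. With probability at least $1/2$, no earlier bidder of that part has a score in $A\setminus\{y\}$. Summing over these positions and averaging over $A$, the winner has score $y$ with probability at least $\gamma/4$. His value is then at least half of the maximum. □

### 5.2 The mechanism

Let $H=\lceil D/b\rceil$ and assume $n\ge144H$. The *Certified Search* walks on the complete $2^b$-ary tree of depth $H$ with leaves $0,\dots,2^{bH}-1$. Each node is an interval $[c,c')$ of leaves.

The walk starts at the root and takes $3H$ steps. Each step is allotted two fresh batches of $\lfloor n/(24H)\rfloor$ bidders.

1. Ask the first batch whether their scores are at least $c'$. If anyone says yes, move to the parent.
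2. Otherwise, stay put if the node is a leaf. If it is not, ask each bidder of the second batch for the last child whose left endpoint his score reaches, with the first child as the default. Move to the highest child reported.

The output $\ell$ is the largest threshold that some answer showed a score to reach, or 0 if there is none.

**Lemma 8.** *The search uses at most $n/4$ bidders, and $\ell$ never exceeds the highest score among them. With probability at least $0.7$, the scores above $\ell$ have weight less than $144H$.*

*Proof.* Only the last claim needs proof. Let $x^*$ be the largest integer such that the scores at least $x^*$ have weight at least $144H$. It suffices to show that $\ell\ge x^*$.

Call a step *good* if both of its batches contain a score at least $x^*$. A batch has at least $n/(48H)$ bidders, so a step is bad with probability at most $2e^{-3}<0.1$. By Markov's inequality, with probability at least $0.7$ there are at most $H$ bad steps.

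Suppose this happens and yet $\ell<x^*$. Every visited node satisfies $c\le\ell<x^*$. Consider a good step.

- If $c'\le x^*$, the walk moves to the parent.
- If $c'>x^*$, the node is not a leaf. No answer certifies a threshold above $x^*$, so the walk moves to the child containing $x^*$.

In both cases the tree distance to the leaf $x^*$ drops by one. A bad step raises it by at most one. The distance starts at $H$, so the walk reaches that leaf. This contradicts $c<x^*$. □

The search is truthful because the answers do not affect the bidders who give them. Following a concern raised in [2], we note that these bidders can be given a real stake. A question with value thresholds $\theta_1<\theta_2<\cdots$ can be posed as a menu whose option $i\ge0$ wins with probability $i\eta$ and costs $\eta(\theta_1+\dots+\theta_i)$ in expectation. The honest answer is strictly best unless the value equals a threshold. With $\eta=2^{-b}/(2n)$, the guarantees below lose at most a factor of two.

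### 5.3 Performance of the mechanism

**Theorem 9.** *Some truthful $b$-bit mechanism has welfare approximation $O(\min\{n,1+D/b\})$.*

*Proof.* If $n<144H$, give the item to the first bidder. Otherwise run the search, and post $2^\ell$ or $2^{\ell+1}$ to the last $\lceil n/2\rceil$ bidders, according to a fair coin.

In the setting of Lemma 7 we have $\ell\le y$. If $\ell=y$, the set of scores at least $\ell$ has quality 1. If $\ell<y$ and the search succeeds, the set of scores above $\ell$ has quality at least $1/(1+144H)$. Lemma 7 applies with $\gamma=0.35/(1+144H)$. □

For revenue, let $S(p)=\Pr[v\ge p]$ and $v(q)=\sup\{p:S(p)\ge q\}$. The distribution is *regular* if $q\,v(q)$ is concave on $(0,1]$. This class contains the monotone hazard rate distributions and the point distributions. The next two results are proved in Appendix A.2.

**Theorem 10.** *If $n\ge400H$, a deterministic truthful $b$-bit mechanism earns $\Omega(R^{on}(F))$ for every regular $F$ on $[1,h]$.*

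**Proposition 11.** *Every truthful $b$-bit mechanism earns at most $\frac{2^{bn+1}}{\log h}R^{on}(F)$ for some point distribution $F$.*

## 6 An upper bound without incentives

**Theorem 12.** *Some $b$-bit protocol has welfare approximation $O\big(\min\{n,\,(1+\sqrt{D/b})\log^{14}D\}\big)$.*

We first outline the idea. Suppose the top score $y$ lies in a known set of weight $N$. We find a longest prefix $z$ shared by most of this set, without learning its bits, and classify scores by where they depart from $z$. Let the class of $y$ have weight $w$.

There are two ways to find that class. Inspecting random positions of $z$ finds it with probability about $Nb/D$. Sampling classes in proportion to their weight finds it with probability about $w^2/N$. The larger of these is at least $w\sqrt{b/D}$, whatever $N$ is. If $w$ is small, this pays for the factor $w$ lost by choosing blindly within the class. If $w$ is large, we almost surely find the class and repeat the argument inside it.

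### 6.1 The environment

By Theorem 9 we may assume that $b\le D$ and that $D$ exceeds a large constant. For a large absolute constant $C$, set
$$r=\sqrt{D/b},\qquad\Lambda=\lceil C\log D\rceil,\qquad T=r\Lambda^9 .$$
If $n\le r\Lambda^{14}$, give the item to the first bidder. Otherwise fix $(G,y)$ as in Lemma 7. We build a list of at most $2\Lambda+2$ sets whose best member has expected quality $\Omega(1/(r\Lambda^{13}))$. Outputting a uniformly random member then proves the theorem.

**An initial filter.** Run the Certified Search if $n\ge144H$, and otherwise put $\ell=0$. Add to the list the set of scores at least $\ell$ and the set $U_0$ of scores above $\ell$. With probability at least $0.7$ we have $\lambda(U_0)\le144D$, and we condition on this. If $y=\ell$, the first set has quality 1. So assume $y\in U_0$. All later sets are subsets of $U_0$.

**Fingerprints.** Let $\varphi$ be a public uniformly random function from strings of length at most $D$ to $\{0,1\}^\Lambda$. A *cell of depth $j$* is a set of the form $\{x\in U_0:\varphi(x_{\le j})=f\}$. Call a score *relevant* if it has positive probability or equals $y$.

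**Lemma 13.** *At the cost of a constant factor in the quality bound, we may assume that in each cell of depth $j$ and weight at least 1, all relevant scores have the same prefix of length $j$.*

The proof is in Appendix A.3. From now on we identify sets that contain the same relevant scores.

**Draws.** Let $B$ be a set of scores known to the seller, and let $g$ map scores to $\{0,1\}^b$. The seller can *draw $g$ from $B$* as follows. For each successive bidder she announces a fresh random bit. If his score $x$ lies in $B$ and $g(x)$ starts with that bit, he sends 1 followed by the other $b-1$ bits of $g(x)$. Otherwise he sends zeros.

The first nonzero answer reveals a sample of $g(X)$, where $X$ has distribution $G$ conditioned on $B$. The waiting time is independent of the sample, and is geometric with parameter $\lambda(B)/(2n)$. If $0<\omega\le\lambda(B)$, it exceeds $\lceil2\Lambda n/\omega\rceil\le3\Lambda n/\omega$ with probability at most $e^{-\Lambda}$.

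To *vote* on a bit is to draw it $\Lambda$ times and take the majority. Up to $b$ votes on the same set can run in parallel.

### 6.2 The protocol

The *Mark-and-Descend* protocol has $\Lambda$ rounds. A round receives a set $U$, initially $U_0$. It adds two sets $U'$ and $V$ to the list and passes $U'$ to the next round. Write $N=\lambda(U)$, and call $\lambda(U\cap[u])/N$ the *share* of the string $u$. The seller need not know $N$.

**Step 1: find a common prefix.** To test a depth $j$, vote on each bit of $\varphi(x_{\le j})$ using draws from $U$, and call the result $f$. Then draw the indicator of $\varphi(x_{\le j})=f$ from $U$ another $\Lambda$ times. The test passes if at least $0.8\Lambda$ of these draws are 1.

Treat depth 0 as passing and depth $D+1$ as failing. By binary search, find a depth $k$ that passes while $k+1$ fails. We say that this step *succeeds* if it finishes and:

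- some string $z$ of length $k$ has share at least $0.7$;
- $U\cap[z]$ equals the intersection of $U$ with the cell found at depth $k$ (or equals $U$, if $k=0$);
- no string of length $k+1$ has share at least $0.9$.

We describe the remaining steps assuming success. In any case the seller carries them out on the sets she has computed.

Partition $U$ into the *classes*
$$C_j=\{x\in U:x_{<j}=z_{<j},\ x_j\ne z_j\}\quad(1\le j\le k),$$
$$C_{k+1}=U\cap[z0],\qquad C_{k+2}=U\cap[z1].$$
If $k=D$, take $C_{k+1}=\{z\}$ and $C_{k+2}=\emptyset$. Every class has weight at most $0.9N$ or consists of a single score.

The classes are ordered by their scores. For $j\le k$, the class $C_j$ lies above all classes of larger index if $z_j=0$, and below them if $z_j=1$. The class $C_{k+2}$ lies above $C_{k+1}$.

The seller already knows the last two classes, and we call them *marked*. To *look up* a depth $j\le k$, she votes on the bits of $\varphi(x_{<j})$ and on $x_j$, using draws from $U$. Correct votes give $\varphi(z_{<j})$ and $z_j$. By Lemma 13 she then knows both $C_j$ and $\bigcup_{i>j}C_i$. A completed look-up marks $C_j$.

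**Step 2: mark random depths.** Look up the depths $1,\dots,k$ in uniformly random order, $b$ at a time.

**Step 3: mark by weight.** For each power of two $\omega\in[1,144D]$, perform $\lfloor\omega/\Lambda^8\rfloor$ *trials*. A trial starts with the index interval $I=\{1,\dots,k+2\}$ and repeats the following until $I$ is a singleton.

- Let $j=\lfloor(\min I+\max I)/2\rfloor$, and look up $j$ if $j\le k$.
- From $\bigcup_{i\in I}C_i$, draw the bit that says whether the class index exceeds $j$. Abandon the trial if $\lceil2\Lambda n/\omega\rceil$ bidders give no result.
- Replace $I$ by the half that the bit indicates.

The sets used here are known from the preceding look-ups. The class at which a trial ends is marked, since a final index $j\le k$ must have served as a midpoint.

**Step 4: descend.** The seller knows the order of the marked classes, say $M_1<\dots<M_s$. Put $V_i=M_i\cup\dots\cup M_s$ and $V_{s+1}=\emptyset$. To test $i$, ask $\lfloor n/\Lambda^4\rfloor$ bidders whether their scores lie in $V_i$. The test passes if anyone says yes.

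Treat 1 as passing and $s+1$ as failing. By binary search, find an $i$ that passes while $i+1$ fails. Output $U'=M_i$ and $V=V_{i+1}$.

**Budgets.** Steps 1, 2 and 4, and the work for each $\omega$ in Step 3, are each cut off after $\lfloor n/\Lambda^3\rfloor$ bidders. Unfinished look-ups are discarded. If Step 1 is cut off, the exploration ends. Step 4 makes at most $\Lambda$ tests, so it always finishes. The rounds use at most $\Lambda(\Lambda+3)n/\Lambda^3\le n/4$ bidders, so the whole exploration uses at most $n/2$.

### 6.3 Performance of the protocol

**Lemma 14.** *Suppose a round receives a set $U\ni y$ with $N\ge T$. Then Step 1 succeeds with probability at least $1-D^{-6}$. Condition on any successful outcome, and let $C^*$ be the class of $y$, of weight $w$. With probability at least*
$$1-\exp\Big(-\frac{1+w}{r\Lambda^8}\Big)-D^{-6},$$
*either $U'=C^*$, or $C^*\subseteq V$ and $\lambda(V)<\Lambda^5$.*

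*Proof.* Call each of the following events an *error*:

- a vote misses an outcome that has probability at least $0.7$;
- a frequency in Step 1 deviates from its mean by $0.1$ or more;
- a draw from $U$ in Step 1 or in a look-up takes more than $3\Lambda n/N$ bidders;
- a test in Step 4 fails on a set of weight at least $\Lambda^5$.

Each has probability $e^{-\Omega(\Lambda)}\le D^{-10}$, by Hoeffding's inequality or the geometric tail. A round has fewer than $D^3$ opportunities for an error, so errors cost at most $D^{-6}$ in either claim.

*Step 1.* Without errors, this step uses at most $6\Lambda^4n/N\le n/\Lambda^3$ bidders. A depth passes if some string of that length has share at least $0.9$. Conversely, the cell of a passing depth contains at least $0.7N\ge1$ of the weight of $U$. By Lemma 13 its relevant scores share a prefix. So Step 1 succeeds.

For Steps 2 and 3, replace each batch of look-ups by an oracle that answers correctly and uses at most $6\Lambda^3n/N$ bidders. The two processes can be coupled to agree unless an error occurs. With the oracle, the random order of Step 2 and the outcomes of the trials are independent.

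*Step 2.* The budget allows at least $\lfloor N/(6\Lambda^6)\rfloor\ge N/\Lambda^7$ batches of $b$ depths each. There are at most $D$ depths. So $C^*$ remains unmarked with probability at most
$$\exp\big(-N/(r^2\Lambda^7)\big). \tag{4}$$

*Step 3.* Suppose $w\ge\Lambda^9$, and consider the power of two $\omega\in(w/2,w]$. A trial has at most $\Lambda$ iterations, so it uses at most $9\Lambda^4n/\omega$ bidders. All the trials for this $\omega$ therefore fit in the budget, and there are at least $w/(4\Lambda^8)$ of them.

On the bisection path to $C^*$, every set has weight at least $\omega$. The probabilities of the successive bits telescope to $w/N$. A trial thus ends at $C^*$ with probability at least $(1-e^{-\Lambda})^\Lambda w/N\ge w/(2N)$. All trials miss with probability at most
$$\exp\big(-w^2/(N\Lambda^9)\big). \tag{5}$$

If $w\ge\Lambda^9$, the exponents in (4) and (5) combine to give
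$$\frac N{r^2\Lambda^7}+\frac{w^2}{N\Lambda^9}\ge\frac{2w}{r\Lambda^8}\ge\frac{1+w}{r\Lambda^8}.$$
If $w<\Lambda^9$, then (4) suffices, because $N\ge T$ gives
$$\frac N{r^2\Lambda^7}\ge\frac{\Lambda^2}r\ge\frac{1+w}{r\Lambda^8}.$$

*Step 4.* Suppose $C^*$ is marked, say $C^*=M_c$. All classes above it have weight zero, so no test above $c$ passes and $i\le c$. If $i=c$, then $U'=C^*$. If $i<c$, then $C^*\subseteq V$. The test on $V$ failed, so $\lambda(V)<\Lambda^5$ unless an error occurred. □

*Proof of Theorem 12.* Let $Q$ be the best quality on the list. If $\lambda(U_0)<T$, then $Q\ge1/(1+T)$ and we are done. Assume $\lambda(U_0)\ge T$.

Call a round *sound* if its input contains $y$ and has weight at least $T$, and its Step 1 succeeds. Call a sound round *decisive* if $w<T$ or $C^*=\{y\}$.

In a sound round that is not decisive, $T\le w\le0.9N$. The second alternative of Lemma 14 is then impossible, and the exponential term is at most $e^{-\Lambda}$. So with probability at least $1-3D^{-6}$, this round outputs $U'=C^*$ and the next round, if there is one, is sound. Since $144D\cdot0.9^\Lambda<1$, this cannot continue through all $\Lambda$ rounds. A decisive round therefore occurs with probability at least $1/2$.

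Whether a round is the first decisive one is determined when its Step 1 ends. Condition on the history up to that point and apply Lemma 14.

If $w\ge T$, then $C^*=\{y\}$, and $Q=1$ with probability at least $1/2$.

If $w<T$, the list receives a set that contains $y$ and has weight at most $\max\{w,\Lambda^5\}$, with probability at least $\frac12\min\{1,(1+w)/(r\Lambda^8)\}$. Here we used $r\Lambda^8\le D$ to absorb the term $D^{-6}$. The conditional expectation of $Q$ is then at least
$$\frac{\min\{1,(1+w)/(r\Lambda^8)\}}{2(1+\max\{w,\Lambda^5\})}\ge\frac1{4r\Lambda^{13}}.$$

Thus $E[Q]=\Omega(1/(r\Lambda^{13}))$. A uniformly random member of the list has expected quality $\Omega(1/(r\Lambda^{14}))$, and Lemma 7 completes the proof. □

## A Deferred proofs

### A.1 Section 3

*Proof of Proposition 4.* Use the instance of Section 3.2 with $K=\min\{n,\log h/(4\log\log h)\}$ and $L=\lceil K\rceil$. All ranks are admissible, since $K^{2L}\le(\log h)^{4K}\le h$.

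The seed fixes the price offered to bidder $t$ if everyone before him refuses. So $a_t$ is either zero or one fixed threshold function, and $E[a_t(x+1)-a_t(x)]\le1/L$. With (2) this gives $\alpha\le2/K$. By Lemma 2 the ratio is at least $K/8$. □

### A.2 Section 5

*Proof of Theorem 10.* We first record a standard consequence of regularity:
$$p\le p'\text{ and }S(p)\le\tfrac12\quad\Longrightarrow\quad p'S(p')\le2pS(p). \tag{6}$$
Put $q=S(p)$ and $q'=S(p')$, and assume $q'>0$, since otherwise there is nothing to prove. We have $v(q')\ge p'$. We also have $v(q)\le p$, because $v$ is continuous at $q$ and is at most $p$ to its right. Concavity on $[q',1]$ gives $q\,v(q)\ge(1-q)\,q'v(q')$, and (6) follows.

The mechanism has three phases.

1. Run the Certified Search on the first $\lfloor n/4\rfloor$ bidders.
2. Ask each of the next $\lfloor n/4\rfloor$ bidders whether his score exceeds $\ell$, and increase $\ell$ by one after every yes.
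3. Post the price $2^\ell$ to the remaining bidders.

Let $x^\circ$ be the largest integer with $nS(2^{x^\circ})\ge200$, and put $p=2^{x^\circ+1}$. Then $S(p)<200/n\le1/2$. Separating sales at prices up to $p$ from those above it, (6) gives
$$R^{on}(F)\le p+n\sup_{p'>p}p'S(p')\le401p.$$

With probability at least $0.7$, the first phase ends with $S(2^{\ell+1})\le144H/n\le1/2$. In that case, by (6), the expected number of bidders needed to raise $\ell$ to at least $x^\circ$ is
$$\sum_{\ell<x\le x^\circ}\frac1{S(2^x)}\le\sum_{x\le x^\circ}\frac{2\cdot2^{x-x^\circ}n}{200}\le\frac n{50}.$$
The second phase has at least $n/5$ bidders. By Markov's inequality, the final $\ell$ is at least $x^\circ$ with overall probability at least $0.6$.

The final $\ell$ never exceeds the highest score in the first two phases. The third phase has at least half of the bidders, so by symmetry the item sells with probability at least $1/2$. Both events hold with probability at least $0.1$. The revenue is therefore at least $p/20\ge R^{on}(F)/8020$. □

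*Proof of Proposition 11.* Let all bidders have value $2^j$, with $j$ uniform in $\{0,\dots,\lfloor\log h\rfloor\}$. Then $R^{on}=2^j$. Fix the seed. There are at most $2^{bn}$ answer sequences $\tau$, and each determines an expected total payment $P_\tau$.

Utilities are nonnegative, so by (1), $P_\tau\le2^j$ whenever the value $2^j$ produces $\tau$. The sum of $P_\tau/2^j$ over such $j$ is therefore at most 2. Summing over $\tau$, the average fraction of $R^{on}$ earned is at most $2^{bn+1}/\log h$. Average over the seed and choose the worst $j$. □

### A.3 Section 6

*Proof of Lemma 13.* Say that two scores *collide* if they have different prefixes of the same length with equal fingerprints. A given pair collides with probability at most $D2^{-\Lambda}$.

Call $x\in U_0$ *spoiled* if the scores of $U_0$ that collide with it have weight at least $1/2$. By Markov's inequality, this has probability at most $288D^22^{-\Lambda}\le D^{-10}$. A second application shows that, with probability at least $1/2$, the score $y$ is unspoiled and the spoiled scores have total weight at most $D^{-5}$. Fix such a $\varphi$.

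Let $G'$ be obtained from $G$ by moving all spoiled mass to the score $0\notin U_0$. The rounds under $G$ and under $G'$ can be coupled to agree with probability at least $1-D^{-5}$. The quality of any subset of $U_0$ differs between the two distributions by at most a factor of two. Since $D^{-5}=o(1/(r\Lambda^{13}))$, it suffices to prove the quality bound for $G'$.

Consider a cell of depth $j$ whose weight under $G'$ is at least 1. Its weight under $G$ is also at least 1. Each of its members that is relevant for $G'$ is unspoiled, and so shares its prefix of length $j$ with more than half of the cell's weight under $G$. Any two such members therefore have the same prefix of length $j$. □
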